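# Timing Privacy Forces a Timeout: Differential Privacy on Records of Unbounded Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratliff and Vadhan showed how to make the output and runtime of a program jointly differentially private (JOT-DP) when the number of records is unbounded. Their conversions start from a program that is already secure when the number of records is bounded. We study what happens when the records themselves are unbounded: they are strings of arbitrary length, read one symbol per step.

1. Every $(\varepsilon,\delta)$-JOT-DP program that halts almost surely has a timeout. For each $n$ and $\eta>0$, it meets a single deadline with probability at least $1-n\delta-\eta$ on all datasets of $n$ records, however long they are. This holds for every finite $\varepsilon$, and the term $n\delta$ is optimal.
2. We characterize the statistical tasks that JOT-DP programs can solve with finite sample complexity and arbitrarily small failure probability. When $n\delta$ must also be small, approximate JOT-DP, pure JOT-DP, and non-private constant time solve the same tasks. In particular, only finite concept classes are PAC learnable.
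3. For programs that read each record from left to right, we determine the cost of timing privacy for counting. On records of length at most $L$, the optimal error is $(\frac12+o(1))\ln\ln L/\varepsilon$ in quasilinear time and $(\frac12+o(1))\ln\ln\ln L/\varepsilon$ in polynomial time. Here $\varepsilon$ is fixed, and the time and error bounds may each fail with a fixed probability below $1/3$. The upper bounds come from a general conversion with $\delta=0$. The lower bounds hold for all $\delta=o(1/\ln\ln L)$.

## 1 Introduction

The running time of a differentially private (DP) program [DMNS06] can reveal what its output was designed to hide. Haeberlen, Pierce, and Narayan [HPN11] demonstrated this with queries that stall when they meet a particular record. Jin et al. [JMRO22] did so with noise samplers. The defense of Haeberlen et al. is a timeout: each record gets a fixed amount of processing time, and unfinished work is abandoned. Later work asks only that the runtime be differentially private along with the output.

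**Definition 1.1** (Joint Output/Timing Privacy [BDNT23, RV24]). Let $P(x)$ and $T_P(x)$ be the output and runtime of a program $P$ on a dataset $x$. The program is $(\varepsilon,\delta)$-*JOT-DP* if, for all adjacent $x,x'$ and all sets $S$,
$$\Pr[(P(x),T_P(x))\in S]\le e^\varepsilon\Pr[(P(x'),T_P(x'))\in S]+\delta .$$
The guarantee is *pure* if $\delta=0$ and *approximate* otherwise.

This definition lets the runtime adapt to the data, so one may hope to dispense with bounds chosen in advance. Ratliff and Vadhan [RV25] achieved this for the number of records. We ask whether it can also be achieved for the cost of a record. In other words, can the timeouts of Haeberlen et al. be removed?

### 1.1 Limitations of Prior Approaches

Existing general techniques do not address this question. Ben Dov et al. [BDNT23] measure runtime in coin flips, so reading the data is free. Random delays [RV24] need a bound on how much one record can change the runtime. The conversions of [RV25] need a program that is JOT-DP once the number of records is bounded, typically obtained by padding to the worst case. When a record can be arbitrarily long, or a query can run arbitrarily long on it, there is no worst case to pad to. A similar restriction appears in the side-channel defenses of Bell-Clark et al. [BCGK26], which impose a hard limit on string lengths.

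Unbounded domains are also one of the main reasons to allow $\delta>0$. Approximate DP can release a frequent string or learn a point function with a sample size independent of the domain [BNS13]. It can locate a Gaussian with no bound on its mean [KV18]. It can learn exactly the classes of finite Littlestone dimension [ALMM19, BLM20], whereas pure DP cannot learn an infinite class with finitely described hypotheses [BNSV15, Bun20]. The lower bound for JOT-DP in [RV25] requires $\delta=0$, so it does not say whether these advantages survive timing attacks.

Two lower bounds for ordinary approximate DP are close to our work. Bun, Nissim, Stemmer, and Vadhan [BNSV15] show that one cannot privately output an upper bound on the smallest of $n$ natural numbers. Applied to runtimes, this says that a program cannot finish reading every dataset. It gives no common deadline, and it does not cover datasets of identical records. Cohen, Lyu, Nelson, Sarlós, and Stemmer [CLNSS24] show that privately detecting when an online counter crosses a threshold requires error logarithmic in the time horizon. Our main lemma builds on their argument.

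### 1.2 Our Results

We use the randomized RAM of [RV25] with one change: records are strings, and an instruction reads one symbol of a record (Section 2). Programs halt almost surely on every dataset. Our main result is that timeouts cannot be removed.

**Theorem 4.2** (Timeout Theorem). *Let $P$ be $(\varepsilon,\delta)$-JOT-DP for any finite $\varepsilon$, over any set of records. For every $n$ and $\eta>0$ there is a $t$ such that*
$$\Pr[T_P(x)>t]\le n\delta+\eta\quad\text{for every dataset $x$ of $n$ records.}$$

Group privacy would give a bound that grows like $e^{\varepsilon n}\delta$. That is vacuous at the sample sizes $n\gtrsim\ln(1/\delta)/\varepsilon$ where approximate DP becomes useful. The theorem does depend on charging for each symbol read. It fails if arbitrarily long records can be compared in one step.

The theorem leads to a characterization of what can be learned from samples.

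**Theorem 4.4** (Characterization, informal). *For a statistical task that must be solved with finite sample complexity and arbitrarily small failure probability, the following are equivalent:*

1. *It is solvable with approximate JOT-DP, with $n\delta$ arbitrarily small.*
2. *It is solvable without privacy in time independent of the records.*
3. *It is solvable with pure JOT-DP.*
4. *Distributions whose records have nearly the same prefix statistics admit a common randomized answer.*

Thus, when $n\delta$ is small, no fixed sample size $n$ suffices to release a frequent string or to locate an unbounded Gaussian (Corollary 4.5). We also identify the PAC learnable classes exactly, and all of them are finite (Corollary 4.6).

The sample size for such tasks must therefore depend on the record lengths. Our next result shows that the cost of timing privacy can grow very slowly. Write $N$ for the total length of a dataset and $L$ for a bound on its record lengths. The program is told neither.

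**Theorem 3.4** (General Conversion, informal). *Fix $\varepsilon,\beta,\gamma>0$. Suppose that, given a public bound $M$ on the total length, $P$ is $\varepsilon_0$-DP and runs in worst-case time $g(M)$. Then there is a pure $(4\varepsilon_0+\varepsilon)$-JOT-DP program for arbitrary datasets that, with probability $1-\beta$, discards at most*
$$(1+\gamma)\ln\ln L/\varepsilon+O(1)$$
*records, runs $P$ on the rest with $M=O(N\log N)$, and takes time $O(g(M))$.*

For programs that read records from left to right, this rate is optimal, including its leading constant. Consider counting the records of odd parity. The Laplace mechanism does this in linear time with error $O(1/\varepsilon)$. Under JOT-DP, Corollary 3.5 and Theorem 4.7 give the following optimal errors, for fixed $\varepsilon$ and fixed failure probability $0<\beta<1/3$.

| Runtime, with probability $1-\beta$ | Optimal error | Range of $\delta$ |
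|---|---|---|
| $N\cdot\mathrm{polylog}\,N$ | $(\frac12+o(1))\ln\ln L/\varepsilon$ | $0\le\delta=o(1/\ln\ln L)$ |
| $\mathrm{poly}(N)$ | $(\frac12+o(1))\ln\ln\ln L/\varepsilon$ | $0\le\delta=o(1/\ln\ln\ln L)$ |

### 1.3 Techniques

To see where $n\delta$ comes from, imagine running $P$ on $n$ endless records. Choose a time so late that $P$ is very unlikely to halt after it, and cut one record off beyond the part that can be read by then. The earlier execution is unchanged. By privacy, the probability of halting later rises by little more than $\delta$, because $e^\varepsilon$ multiplies a tiny quantity. After $n$ cuts we have an ordinary dataset, on which $P$ must halt. So $P$ halts on the endless dataset with probability at least about $1-n\delta$.

Lemma 4.1 makes this quantitative. As in [CLNSS24], each change to the data is confined to a narrower window of time, and the narrowing offsets the factor $e^\varepsilon$. Their proof bisects the window and loses constant factors. We use geometric weights and random gaps chosen so that the averaging identities are exact. One inequality then gives both the optimal term $n\delta$ and the optimal leading constant.

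The conversion selects a size bound with the sparse vector technique [DNRRV09], in its form for monotone queries [LSL17]. This technique has been used for unbounded quantiles [Dur23] and private resizing [BCGK26]. The additional difficulty is that pure privacy must hold even when the selected bound is far too small. We give a trimming rule that is stable on every dataset and runs in time nearly linear in the bound.

## 2 Preliminaries

**Records and Datasets.** A record $z$ is a binary string followed by an end marker. Its length $|z|$ includes the marker, and later positions are blank. Records come from an arbitrary nonempty set $\mathcal D$, so any fixed encoding is allowed, including one that begins with a length field.

A dataset is a sequence $x=(x_1,\dots,x_n)$ of records, with total length $N=\sum_i|x_i|$. We write $L\ge16$ for an upper bound on the record lengths. In asymptotic bounds, read $N$ as $N+2$.

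**Adjacency.** Datasets are *insert-delete adjacent* if one is obtained by inserting a record anywhere in the other. They are *replacement adjacent* if they differ in one record. Our constructions are private under both relations. Our lower bounds need privacy under only one of them, and only for the runtime.

**RAM Model.** Programs have unit-cost arithmetic on natural numbers, know $n$, and can sample uniformly from $\{0,\dots,m\}$ in one step. The instruction $\mathtt{READ}(i,j)$ returns symbol $j$ of record $i$, or a blank if there is none. Outputs are finite strings.

A program is *sequential* if it reads position $j>1$ of a record only after reading position $j-1$. Sequential access also models a black-box query that is executed on each record one step at a time. The string $0\cdots0b$ then represents a query that computes for a while and returns $b$.

The definition in [RV25] also quantifies over execution environments. Our lower bounds fix the environment with zeroed memory, and our programs initialize the memory they use. We therefore omit environments.

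**Properties of Programs.** A subroutine with a known time bound $\tau$ can be *padded*, by counting steps, to take a number of steps that is $O(\tau)$ and depends only on $\tau$. We also use the following fact.

**Lemma 2.1** (Locality). *Fix $P$ and $n$. For every $t$ there is a finite $d(t)$ such that, on datasets of at most $n$ records, the first $t$ steps of $P$ read only the first $d(t)$ positions of each record. Only finitely many outputs can be produced in these steps. For sequential programs we may take $d(t)=t$.*

*Proof.* There are finitely many initial states, and each step has finitely many outcomes. So there are finitely many executions of length at most $t$. The sequential case is immediate. ∎

In particular, replacing a record by one that agrees with it in the first $d(t)$ positions does not change the distribution of the first $t$ steps.

## 3 Pure Timing-Private Programs for Unbounded Records

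Fix $\varepsilon>0$ and $\beta,\gamma\in(0,1)$, with $\beta$ rational without loss of generality. Constants in this section may depend on these parameters.

Let $P^M$ be a program that takes a public parameter $M$. On datasets of total length at most $M$, it has $\varepsilon_0$-DP output under insert-delete adjacency and runs in time at most $g(M)$. We assume that $g(M)\ge M$ is nondecreasing and computable in time $O(g(M))$.

Choose dyadic rationals $q,\sigma\in(0,1)$ and an integer $s\ge1$ with
$$\frac{\varepsilon}{1+\gamma}<\ln\frac1q<\varepsilon,\qquad q\sigma\ge e^{-\varepsilon},\qquad \sigma^{s}\le\beta/2 .$$
For $j\ge1$, let $\lambda_j$ be the number of binary digits of $j$. Let $e_j$ be the least integer with $q^{e_j}\le\beta/(2j\lambda_j(\lambda_j+1))$, and put $c_j=s+e_j$. Then
$$\sum_{j\ge1}q^{e_j}\le\frac\beta2,\qquad c_j\le\frac{(1+\gamma)\ln j}{\varepsilon}+O(1). \tag{1}$$
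The first bound holds because $1/j$ sums to at most $1$ over the integers with a given number of digits. Define
$$h_j(v)=q^{\min\{e_j,\ \max\{v-s,\,0\}\}} .$$
This function is nonincreasing, is constant for $v\ge c_j$, and satisfies $h_j(v+1)\ge q\,h_j(v)$.

The program tries size bounds $B_1,B_2,\dots$, using either $B_j=2^j$ (*doubling*) or $B_j=2^{2^j}$ (*squaring*). Let $n_\ell(x)$ be the number of records longer than $\ell$. The *excess* at stage $j$ is
$$u_j(x)=\max_{0\le\ell\le B_j}\Big(n_\ell(x)-\Big\lfloor\frac{B_j}{\ell+1}\Big\rfloor\Big).$$
The term $\ell=B_j$ shows that $u_j\ge0$. Since $(\ell+1)n_\ell\le N$, we have $u_j=0$ whenever $B_j\ge N$.

For stage $j$, set $b_\ell=\lfloor B_j/(\ell+1)\rfloor+c_j$ for $0\le\ell<B_j$, and set $b_{B_j}=0$. Define
$$M_j=\sum_{\ell<B_j}b_\ell=\Theta(B_j\log B_j),\qquad \psi_\ell(v)=\min\{v,\ 2\max\{v-b_\ell,0\}\}.$$
The map $\mathtt{Trim}_j$ deletes the
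$$w(x)=\max_{0\le\ell\le B_j}\psi_\ell(n_\ell(x))$$
longest records, breaking ties by position. It keeps the others in their original order.

> **Program 1: General Construction for Unbounded Records**
>
> 1. Draw $G\ge0$ with $\Pr[G=i]=(1-\sigma)\sigma^i$.
> 2. For $j=1,2,\dots$: with probability $h_j(u_j(x)+G)$, set $J=j$ and leave the loop.
> 3. Compute $\hat x=\mathtt{Trim}_J(x)$.
> 4. Return $P^{M_J}(\hat x)$.

Any adjacent pair can be named $x,x'$ so that $x'$ arises from $x$ by inserting a record, or by replacing a record with one at least as long. With this convention,
$$n_\ell(x)\le n_\ell(x')\le n_\ell(x)+1\quad\text{for all }\ell. \tag{2}$$

**Lemma 3.1** (Trimming). *For every $j$:*

1. *$\mathtt{Trim}_j(x)$ has total length at most $M_j$.*
2. *If $u_j(x)<c_j$, then $\mathtt{Trim}_j$ deletes exactly the records longer than $B_j$, and there are fewer than $c_j$ of them.*
3. *The images of adjacent datasets differ by at most four insertions and deletions.*
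4. *Both $\min\{u_j(x),c_j\}$ and $\mathtt{Trim}_j(x)$ can be computed sequentially in time $O(M_j)$, on every $x$.*

*Proof.* (1) The number of kept records longer than $\ell\le B_j$ is $\max\{n_\ell-w,0\}\le n_\ell-\psi_\ell(n_\ell)\le b_\ell$. Summing over $\ell$ bounds the total length.

(2) In this case $n_\ell\le b_\ell$ for all $\ell<B_j$. Hence $w=n_{B_j}\le u_j<c_j$.

(3) Let $S_m(x)$ consist of the $m$ shortest records of $x$, and put $m=n-w(x)$. By (2), $w(x')-w(x)\in\{0,1,2\}$.

If $x'$ arises by insertion, then $S_{m+1}(x')$ is $S_m(x)$ with one record added. The map keeps between $m-1$ and $m+1$ records of $x'$, so the distance is at most three.

If $x'$ arises by replacement, let $y$ consist of the common records. For $m\ge1$, each of $S_m(x)$ and $S_m(x')$ is $S_{m-1}(y)$ with one record added. For $m=0$, both are empty. The map keeps between $m-2$ and $m$ records of $x'$, so the distance is at most four.

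(4) First find $\min\{n,2b_0\}$ by probing first symbols. Then proceed by levels, keeping the list of records longer than $\ell$ in order of position. Reading one more symbol of each gives the next list in time $O(n_\ell+1)$.

To compute the capped excess, stop and return $c_j$ if $n_\ell\ge b_\ell$ at some level $\ell<B_j$. Otherwise all the counts become known.

To trim, stop at the first level $\ell^*$ with $n_{\ell^*}\ge2b_{\ell^*}$. Such a level exists because $b_{B_j}=0$. If $\ell^*=0$, the result is empty. Otherwise $\psi_{\ell^*}(n_{\ell^*})=n_{\ell^*}$, which is at least every later term in the definition of $w$. So $w$ is known, and every unfinished record is deleted. The other records have been found in order of length and position, which identifies those to keep.

Each scan costs $O(\sum_\ell b_\ell)=O(M_j)$. ∎

**Lemma 3.2** (Privacy). *Program 1 has a sequential implementation that is pure $(4\varepsilon_0+\varepsilon)$-JOT-DP. Its runtime is a function of $J$ and is $O(g(M_J))$.*

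*Proof.* Stage $j$ needs only $\min\{u_j,c_j\}$ and $\min\{G,c_j\}$. Represent $G$ as the number of initial successes in a stored sequence of $\sigma$-biased coins, and extend that sequence to length $c_j$ at stage $j$. The stopping decision uses $e_j$ coins of bias $q$. By Lemma 3.1(4), the stage can be padded to a fixed time $O(M_j)$. Pad the last two lines to a fixed time $O(g(M_J))$. The $M_j$ grow geometrically, which gives the runtime claim. Once $B_j\ge N$, each stage stops with probability at least $q^G$, so the program halts almost surely.

Next we show that $J$ is $\varepsilon$-DP. Write
$$\pi_x(j,i)=\Pr[J=j\mid G=i]=h_j(u_j(x)+i)\prod_{r<j}\big(1-h_r(u_r(x)+i)\big).$$
Raising each argument by zero or one multiplies the first factor by at least $q$ and does not decrease the others. By (2), $u_r(x)\le u_r(x')\le u_r(x)+1$ for every $r$. Therefore
$$\pi_{x'}(j,i)\ge q\,\pi_x(j,i),\qquad \pi_x(j,i+1)\ge q\,\pi_{x'}(j,i).$$
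Averaging over $G$ gives $\Pr_{x'}[J=j]\ge q\Pr_x[J=j]$ and $\Pr_x[J=j]\ge q\sigma\Pr_{x'}[J=j]$. Both factors are at least $e^{-\varepsilon}$.

For fixed $j$, the output is $4\varepsilon_0$-DP by Lemma 3.1(3) and group privacy. Here we perform deletions before insertions, so every intermediate dataset has total length at most $M_j$. Thus the pair consisting of $J$ and the output is $(4\varepsilon_0+\varepsilon)$-DP, and it determines the runtime. ∎

**Lemma 3.3** (Accuracy). *With probability at least $1-\beta$, we have $u_J(x)<c_J$ and $J\le\min\{j:B_j\ge N\}$.*

*Proof.* A stage with $u_j\ge c_j$ stops with probability $q^{e_j}$. By (1), the loop ends at such a stage with probability at most $\beta/2$. Also $G\le s$ except with probability at most $\beta/2$. In that case any stage with $B_j\ge N$ stops with certainty. ∎

**Theorem 3.4** (General Conversion). *Program 1 is sequential and pure $(4\varepsilon_0+\varepsilon)$-JOT-DP on all datasets. With probability at least $1-\beta$, it returns $P^M(\hat x)$ in time $O(g(M))$, where $\hat x$ is $x$ without at most $k$ of its longest records, and:*

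- *with doubling, $M=O(N\log N)$ and $k=(1+\gamma)\ln\ln L/\varepsilon+O(1)$;*
- *with squaring, $M=O(N^2\log N)$ and $k=(1+\gamma)\ln\ln\ln L/\varepsilon+O(1)$.*

*On the same event, $\hat x=x$ whenever $N\ge CL\log L$, for a constant $C$.*

*Proof.* Privacy is Lemma 3.2. Consider the event of Lemma 3.3. On it, $B_J=O(N)$ with doubling and $B_J=O(N^2)$ with squaring, which bounds $M=M_J$.

If any record is deleted, then $B_J<L$ by Lemma 3.1(2). Hence $J<\log_2L$ with doubling and $J<\log_2\log_2L$ with squaring. The bound on $k$ follows from (1). In this case we also have $N\le M_J+c_JL=O(L\log L)$, which proves the last claim. ∎

**Corollary 3.5** (Counting). *Let $f:\mathcal D\to\{0,1\}$ be computable in linear time. There is a sequential pure $\varepsilon$-JOT-DP program that, with probability at least $1-\beta$, runs in time $O(N\log N)$ and estimates $\sum_if(x_i)$ within*
$$\frac{(1+\gamma)\ln\ln L}{2\varepsilon}+O(1).$$
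*With time $O(N^2\log N)$, the term $\ln\ln L$ can be replaced by $\ln\ln\ln L$.*

*Proof.* Run the first three lines of Program 1 with a privacy parameter slightly below $\varepsilon$, failure probability $\beta/2$, and a smaller $\gamma$. Compute
$$S=\min\{n,M_J\}+\sum_{z\in\hat x}(2f(z)-1)\in\{0,\dots,2M_J\}.$$
For fixed $J$, this has sensitivity at most five. Spend the remaining privacy budget on two-sided geometric noise with a rational parameter, clamp the result to $[0,2M_J]$ [GRS12], and return half of it. The clamped noise can be sampled with $O(M_J)$ biased coins, so this step can be padded to a time depending only on $J$. Privacy follows as in Lemma 3.2.

On the event of Lemma 3.3 we have $n\le b_0\le M_J$. Then $S/2$ counts each kept record correctly and each deleted record as $1/2$, so its error is at most $k/2$. The noise is $O(1)$ except with probability $\beta/2$. ∎

## 4 Lower Bounds for Approximate JOT-DP Programs

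All of our lower bounds follow from one inequality. It concerns a dataset in which $k$ records have *stand-ins*. A stand-in looks like the original record for a prescribed time but lets the program finish by the next deadline.

**Lemma 4.1.** *Let $P$ be $(\varepsilon,\delta)$-JOT-DP, let $x\in\mathcal D^n$, and let $1\le k\le n$. Let $0\le t_0<t_1<\cdots$ be integers. For each $i\le k$ and $j\ge0$, let $x_i^{[j]}\in\mathcal D$ agree with $x_i$ in the first $d(t_j)$ positions. Suppose that, for all $0\le a_1\le\dots\le a_k$, the program halts within $t_{a_k+1}$ steps with probability at least $1-\beta$ on*
$$(x_1^{[a_1]},\dots,x_k^{[a_k]},x_{k+1},\dots,x_n).$$
*Then, for every integer $K\ge1$ and every $0<\rho<e^{-\varepsilon}$,*
$$\Pr[T_P(x)>t_K]\le\beta+\frac{1-\rho}{1-\rho e^{\varepsilon}}\Big(k\delta+\frac{\rho^{-k}}K\Big).$$

*Proof.* For a dataset $y$, let $R(y)=j$ if $t_j<T_P(y)\le t_{j+1}$, and let $R(y)=-1$ if $T_P(y)\le t_0$. Thus $R(y)<j$ exactly when $T_P(y)\le t_j$.

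**Weights and gaps.** For $0\le i\le k$, put $p_i=\rho^{k-i}$ and $q_i=1-p_i$. Define $\phi_i(r)=q_i^r$ for integers $r\ge0$, with $0^0=1$, and $\phi_i(r)=0$ for $r<0$.

Draw $a_0$ uniformly from $\{0,\dots,K-1\}$. Set $a_i=a_{i-1}+\Delta_i$, where the gaps are independent and
$$\Pr[\Delta_i=0]=\rho,\qquad \Pr[\Delta_i=r]=(1-\rho)\,p_{i-1}\,q_{i-1}^{\,r-1}\quad(r\ge1).$$
For every integer $r$, we claim that
$$\Pr[0\le r<\Delta_i]=(1-\rho)\,\phi_{i-1}(r),\qquad \mathbb E\,\phi_i(r-\Delta_i)=\rho\,\phi_{i-1}(r). \tag{3}$$
Both identities are trivial for $r<0$. For $r\ge0$, the first is a geometric sum. For the second, use $q_{i-1}-q_i=(1-\rho)p_{i-1}/\rho$ to obtain
$$\mathbb E\,\phi_i(r-\Delta_i)=\rho q_i^r+(1-\rho)p_{i-1}\frac{q_{i-1}^r-q_i^r}{q_{i-1}-q_i}=\rho q_{i-1}^r .$$

Define the hybrids $y^i=(x_1^{[a_1]},\dots,x_i^{[a_i]},x_{i+1},\dots,x_n)$, so that $y^0=x$. Set
$$F_i=\Pr[R(y^i)<a_i],\qquad W_i=\mathbb E\,\phi_i(R(y^i)-a_i),$$
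where the randomness includes both $a_0,\dots,a_k$ and the coins of $P$.

**Locality.** Fix $a_0,\dots,a_k$. By Lemma 2.1, the first $t_{a_i}$ steps have the same distribution on $y^i$ and $y^{i-1}$. Hence $F_i=\Pr[R(y^{i-1})<a_{i-1}+\Delta_i]$. The gap $\Delta_i$ is independent of $(R(y^{i-1}),a_{i-1})$, so (3) gives
$$F_i=F_{i-1}+(1-\rho)W_{i-1}. \tag{4}$$

**Privacy.** Put $\theta=\rho e^\varepsilon<1$ and $\omega=\rho^{-k}/K$. We claim that
$$W_i\le\theta^i\omega+\delta\sum_{m=0}^{i-1}\theta^m. \tag{5}$$
Fix $i$ and define a chain $v^0,\dots,v^i=y^i$. Under replacement adjacency, take $v^h=y^h$. Under insert-delete adjacency, take
$$v^h=(x_1^{[a_1]},\dots,x_h^{[a_h]},x_{i+1},\dots,x_n).$$
In both cases consecutive datasets are adjacent or equal, $v^0$ is not random, and $v^{h-1}$ does not depend on $\Delta_h$.

Let $V_h=\mathbb E\,\phi_h(R(v^h)-a_h)$. Averaging over $a_0$ gives $V_0\le\frac1K\sum_{r\ge0}q_0^r=\omega$. The DP inequality extends from events to functions with values in $[0,1]$. Apply it for fixed $a_0,\dots,a_h$, then average and use (3):
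$$V_h\le e^\varepsilon\,\mathbb E\,\phi_h\big(R(v^{h-1})-a_{h-1}-\Delta_h\big)+\delta=\theta V_{h-1}+\delta .$$
Since $V_i=W_i$, this proves (5).

**Halting.** The function $\phi_k$ is the indicator of $0$. So by hypothesis, $F_k+W_k=\Pr[R(y^k)\le a_k]\ge1-\beta$. Also $F_0\le\Pr[T_P(x)\le t_K]$. Summing (4) yields
$$\Pr[T_P(x)>t_K]\le\beta+(1-\rho)\sum_{i=0}^{k-1}W_i+W_k .$$
Now substitute (5), and let $A=(1-\rho)/(1-\theta)\ge1$. The bound (5) consists of a term $\omega$ entering at index $0$ and a term $\delta$ entering at each index $1,\dots,k$. Each term shrinks by a factor $\theta$ per index. A term entering at index $k-m$ therefore has total coefficient
$$(1-\rho)\sum_{r=0}^{m-1}\theta^r+\theta^m=A(1-\theta^m)+\theta^m\le A .$$
So the right-hand side is at most $\beta+A(\omega+k\delta)$. ∎

**Theorem 4.2** (Timeout Theorem). *Let $P$ be $(\varepsilon,\delta)$-JOT-DP, with $\varepsilon$ finite, and halt almost surely on every dataset over $\mathcal D$. For every $n\ge1$ and $\eta>0$ there is a $t$ such that $\Pr[T_P(x)>t]\le n\delta+\eta$ for all $x\in\mathcal D^n$.*

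*Proof.* Set $t_0=0$. Given $t_j$, choose a finite set $\mathcal D_j\subseteq\mathcal D$ with a representative of every pattern that occurs in the first $d(t_j)$ positions of a record. Include all earlier sets in $\mathcal D_j$. Since $\mathcal D_j^n$ is finite, there is a $t_{j+1}>t_j$ by which $P$ halts with probability at least $1-\eta/3$ on each of its datasets.

For any $x\in\mathcal D^n$, let $x_i^{[j]}$ be the representative of $x_i$ in $\mathcal D_j$. Lemma 4.1 applies with $k=n$ and $\beta=\eta/3$. The factor $A=(1-\rho)/(1-\rho e^\varepsilon)$ tends to $1$ as $\rho\to0$. Choose $\rho$ with $An\delta\le n\delta+\eta/3$, and then choose $K$ with $A\rho^{-n}/K\le\eta/3$. The deadline $t=t_K$ does not depend on $x$. ∎

The term $n\delta$ cannot be improved. For rational $\delta\le1/n$, consider the program that selects at most one index, each with probability $\delta$, and reads the selected record to its end. On $n$ records it is $(0,\delta)$-JOT-DP under replacement. On sufficiently long records, it misses any given deadline with probability at least $n\delta$.

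### 4.1 The Tasks Solvable with Timing Privacy

A *statistical task* consists of a family $\mathcal Q$ of distributions on $\mathcal D$ and a set $Y_Q$ of correct outputs for each $Q\in\mathcal Q$. A program *solves it with $n$ samples and failure $\beta$* if $\Pr_{x\sim Q^n}[P(x)\notin Y_Q]\le\beta$ for all $Q\in\mathcal Q$. The program is *constant-time* if its runtime is bounded over all of $\mathcal D^n$ and all coin outcomes.

**Lemma 4.3.** *Let $\eta>0$.*

1. *If an $(\varepsilon,\delta)$-JOT-DP program solves a task with $n$ samples and failure $\beta$, then a constant-time program solves it with $n$ samples and failure $\beta+n\delta+\eta$.*
2. *If a constant-time program solves a task with failure $\beta$, then for every $\varepsilon>0$ a pure $\varepsilon$-JOT-DP program solves it with finitely many samples and failure $\beta+\eta$. This program is private on datasets of all sizes.*

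*Proof.* (1) Stop the program at the deadline from Theorem 4.2.

(2) We combine two standard devices, subsampling and mixing with a uniform output (for the latter, see [BV19]). Suppose the given program uses $n$ samples. Its set $Y$ of possible outputs is finite by Lemma 2.1. Fix a rational $0<\xi<\min\{1,\eta/2\}$ and a large integer $m$.

Draw $n$ independent uniform indices from $\{1,\dots,m\}$. Run the given program on those records, using a fixed default record for any that are absent. With probability $\xi$, replace the answer by a uniform element of $Y$. Pad the whole computation to a fixed time.

Consider the multiset of the first $m$ records, completed with defaults. On adjacent datasets it changes in at most one element. So each output probability changes by at most $n/m$, and each is at least $\xi/|Y|$. The ratio of output probabilities is therefore at most $1+n|Y|/(\xi m)$.

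On $m$ samples, the failure probability is at most $\beta+\xi+n^2/m$, where the last term accounts for repeated indices. Taking $m$ large proves both claims. ∎

Write $Q|_d$ for the distribution of the first $d$ positions of a record drawn from $Q$.

**Theorem 4.4** (Characterization). *For every statistical task, the following are equivalent.*

1. *For every $\beta>0$, it is solved with some number $n$ of samples and failure $\beta$ by an $(\varepsilon,\delta)$-JOT-DP program with $\varepsilon<\infty$ and $n\delta\le\beta$.*
2. *For every $\beta>0$, it is solved with failure $\beta$ by a constant-time program, with no privacy requirement.*
3. *For all $\beta,\varepsilon>0$, it is solved with failure $\beta$ by a pure $\varepsilon$-JOT-DP program.*
4. *For every $\beta>0$ there are $d$ and $\zeta>0$ with the following property. For each $Q\in\mathcal Q$ there is a distribution $\nu_Q$ on outputs such that $\nu_Q(Y_{Q'})\ge1-\beta$ for all $Q'\in\mathcal Q$ with $\|Q|_d-Q'|_d\|_{TV}\le\zeta$.*

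*Proof.* Lemma 4.3 gives (1) ⇒ (2) ⇒ (3), and (3) ⇒ (1) is immediate.

For (2) ⇒ (4), take a constant-time program with $n$ samples and failure $\beta/2$. By Lemma 2.1 it reads only the first $d$ positions, for some $d$. Let $\nu_Q$ be its output distribution on $Q^n$, and put $\zeta=\beta/(2n)$. For $Q'$ as in (4), we have $\|\nu_Q-\nu_{Q'}\|_{TV}\le n\zeta=\beta/2$. Hence $\nu_Q(Y_{Q'})\ge1-\beta$.

For (4) ⇒ (2), there are only finitely many prefixes of length $d$. So for some $n$, their empirical distribution is within $\zeta/2$ of the true one with probability at least $1-\beta$, under every distribution. For each of the finitely many empirical distributions, fix a $Q\in\mathcal Q$ with $Q|_d$ within $\zeta/2$ of it, if one exists. Hardwire a finitely supported rational distribution within total variation distance $\beta$ of $\nu_Q$. The program that samples from the appropriate entry is constant-time and has failure at most $3\beta$. ∎

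**Corollary 4.5** (Unbounded Ranges). *Suppose that for every finite set of outputs, some $Q\in\mathcal Q$ has no correct output in that set. Then any $(\varepsilon,\delta)$-JOT-DP program that solves the task with $n$ samples and failure $\beta$ has $\beta+n\delta\ge1$.*

*Proof.* A constant-time program has finitely many outputs, so it always fails on some $Q$. Apply Lemma 4.3(1) and let $\eta\to0$. ∎

This applies to returning a string $z$ when every sample equals $z$. It also applies to locating the mean of a unit-variance Gaussian within any fixed error, from samples rounded to integers.

For PAC learning, let $H$ be a class of Boolean functions on a set $X$ of strings. An example is encoded as its label followed by its point. A *$d$-cell* is a maximal set of points of $X$ that agree in the first $d$ positions. Learners may be improper and may use any scheme for naming hypotheses by strings.

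**Corollary 4.6** (PAC Learning). *The following are equivalent, and they imply that $H$ is finite.*

1. *$H$ has an $(\varepsilon,\delta)$-JOT-DP learner with $n$ samples, error $1/4$, and failure $1/4$, where $\varepsilon<\infty$ and $n\delta<1/4$.*
2. *For some $d$, the class $H$ has at most one nonconstant restriction to each $d$-cell.*
3. *$H$ has pure JOT-DP learners for all positive privacy, error, and failure parameters.*

*Proof.* Assume (1). Lemma 4.3(1) gives a constant-time learner with failure below $1/2$. It reads only the first $d$ positions, for some $d$. Suppose that $h,h'\in H$ have distinct nonconstant restrictions to a $d$-cell. Exchanging them if necessary, choose points $z,z_0,z_1$ in that cell with
$$h(z)=1,\qquad h'(z)=0,\qquad h(z_0)=0,\qquad h'(z_1)=1 .$$
Compare the uniform distribution on $\{z,z_0\}$ labeled by $h$ with the uniform distribution on $\{z,z_1\}$ labeled by $h'$. The learner has the same output distribution on both. A hypothesis with error at most $1/4$ must label $z$ with $1$ in the first case and with $0$ in the second. So the learner fails with probability at least $1/2$ in one of them. This contradiction proves (2).

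Assume (2), and let $c$ be the number of $d$-cells. Then $|H|\le3^c$. Define a hypothesis on each cell as follows. If both labels were observed there, use the unique nonconstant restriction. If one label was observed, predict it. Otherwise predict $0$. This hypothesis is named by a table with $c$ entries, computed in constant time.

It errs only on (cell, label) pairs absent from the sample. Their expected total probability is at most $2c/n$, since $p(1-p)^n\le1/n$ for all $p\in[0,1]$. Markov's inequality and Lemma 4.3(2) give (3). Finally, (3) implies (1). ∎

Finiteness alone is not sufficient. The class consisting of parity and its complement on $\{0,1\}^*$ violates condition (2).

### 4.2 A Tight Lower Bound for Counting

Let $\mathcal D$ be the set of all records, and let $g(N)\ge N$ be a nondecreasing integer time bound. Put $\Lambda=\ln\ln L$ if $g(N)=N\cdot\mathrm{polylog}\,N$, and $\Lambda=\ln\ln\ln L$ for general polynomial $g$.

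**Theorem 4.7** (Lower Bound for Counting). *Fix $g$, $\varepsilon>0$, $\beta<1/3$, and $\gamma\in(0,1)$. There is a $c>0$ such that the following holds for all sufficiently large $L$ and all $\delta\le c/\Lambda$. Let $P$ be a sequential $(\varepsilon,\delta)$-JOT-DP program that halts within $g(N)$ steps with probability at least $1-\beta$ on every dataset. Then, on some dataset with records of length at most $L$,*
$$\Pr\Big[\Big|P(x)-\sum_i\mathrm{parity}(x_i)\Big|\ge\frac{(1-\gamma)\Lambda}{2\varepsilon}\Big]>\beta .$$

*Proof.* Put $k=\lceil(1-\gamma)\Lambda/\varepsilon\rceil$. For $b\in\{0,1\}$, let $x^b$ consist of $k$ copies of the string $0^{L-2}b$ with its end marker. The first $L-2$ steps have the same distribution on $x^0$ and $x^1$. Let $\tau$ be their common probability of running for more than $L-2$ steps.

Suppose the conclusion fails. Then on each dataset the error is less than $k/2$ with probability at least $1-\beta$. The true answers are $0$ and $k$, so no output is that accurate for both. Considering the executions that halt within $L-2$ steps gives $2(1-\beta-\tau)\le1-\tau$. That is,
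$$\tau\ge1-2\beta. \tag{6}$$

Now set $t_0=0$ and $t_{j+1}=g(k(t_j+1))$. The stand-in at level $j$ for a record of $x^0$ is the record itself if its length is at most $t_j$. Otherwise it is the first $t_j$ symbols followed by an end marker. Its length is at most $t_j+1$, so the hypothesis of Lemma 4.1 holds.

Let $K$ be the largest index with $t_K\le L-2$.

- For quasilinear $g$, we have $t_{j+1}+1\le(t_j+1)(\ln L)^{O(1)}$ as long as $t_j\le L$. Hence $K=\Omega(\ln L/\ln\ln L)$.
- For polynomial $g$, the quantity $\ln(k(t_j+1))$ starts at $\ln k$ and grows by at most a constant factor per step. Hence $K=\Omega(\ln\ln L)$.

In both cases $K\ge e^{(1-o(1))\Lambda}$. Take $\rho=e^{-(1+\gamma)\varepsilon}$, so that $\rho^{-k}=O(e^{(1-\gamma^2)\Lambda})=o(K)$. Lemma 4.1 gives
$$\tau\le\beta+O(k\delta)+o(1)\le\beta+O(c)+o(1).$$
Since $\beta<1/3$, this contradicts (6) for small $c$ and large $L$. ∎

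Every record in this proof has length at most $L$, so the lower bound holds even if $L$ is public. Corollary 3.5 matches it with $\delta=0$ and without knowing $L$.

The runtime guarantee in that corollary cannot be strengthened to hold in expectation. Suppose a sequential program is pure $\varepsilon$-JOT-DP under insert-delete adjacency and has finite expected runtime $\mu$ on the empty dataset. For the datasets above, with any $k$, Markov's inequality and group privacy give $\tau\le e^{\varepsilon k}\mu/(L-2)$. By the argument for (6), its error is then at least $\ln L/(2\varepsilon)-O(1)$.
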